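# Minimax Tail Estimation in the Extended Generalized Pareto Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended generalized Pareto distribution (EGPD) of Beirlant, Joossens and Segers has a tail index $\gamma$, an amplitude $\delta$ and a second-order parameter $\rho<0$. We determine how accurately its tail can be estimated from $k$ independent excesses when $\rho$ may approach zero. We assume that $\gamma$ and the density at the threshold are bounded away from zero and infinity, that $\rho$ is bounded, and that $\delta$ is bounded away from $-1$. The minimax rate for $\gamma$ is then $k^{-1/6}$, and we find the exact limit of the minimax one-sided error probability. For the logarithm of the quantile with excess tail probability $e^{-\ell}$, $\ell\ge1$, the minimax rate is $\min(\ell^4k^{-1/2},\ell^2k^{-1/3},\ell k^{-1/6})$. Knowing $\rho$ improves the rate for $\gamma$ to $k^{-1/4}$ if $\delta\ge-1/2$, and does not improve it once smaller values of $\delta$ are admitted. The exact constant and the quantile rate both involve an explicit near-symmetry of the model.

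*AMS subject classifications:* 62G32; 62C20.

*Key Words:* bias reduction; heavy tails; minimax lower bound; peaks-over-threshold; tail index; value-at-risk.

## 1 INTRODUCTION

Capital requirements and reinsurance premiums depend on losses larger than nearly all those on record. They are commonly computed by fitting a parametric model to the excesses over a threshold and extrapolating. A richer model fits at lower thresholds, but it may also contain distributions that agree on the observed range and disagree beyond it.

Beirlant, Joossens and Segers (2005, 2009) proposed to describe the relative excess of a risk $X$ over a threshold $u$ by the EGPD,
$$\Pr[X/u>x\mid X>u]\approx 1-G_{\gamma,\delta,\rho}(x)=\{x(1+\delta-\delta x^\rho)\}^{-1/\gamma},\qquad x\ge1. \tag{1.1}$$
Their estimator of $\gamma$ uses $k$ excesses and an external estimate of $\rho$. For a fixed distribution satisfying a second-order condition, and for suitable $k$, its error multiplied by $\sqrt k$ is asymptotically $N(0,(1-\rho\gamma)^2/\rho^2)$. They point out that identification becomes difficult as $\rho$ approaches zero, where this variance diverges. This leaves open how much of the difficulty another estimator could avoid.

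To illustrate the problem, take
$$(\gamma,\delta,\rho)=(0.21,\ 20,\ -1/64)\quad\text{and}\quad(0.20,\ 16/9,\ -9/64). \tag{1.2}$$
Even with $10^8$ excesses, every test between these two EGPDs errs with probability above $0.39$ under one of them.

Our aim is to find the best accuracy that can be guaranteed throughout the model, subject to the bounds (2.1) below. For $\gamma$ it is of order $k^{-1/6}$. If, for instance, the admitted values satisfy $\gamma\le2$ and $\delta\ge-1/2$, the minimax probability of a one-sided error larger than $ck^{-1/6}$ tends to $\Phi(-8c^3)$, with $\Phi$ the standard normal distribution function. A quantile with excess tail probability $p$ can be estimated with uniformly vanishing relative error if and only if $\log(1/p)=o(k^{1/6})$. In the strict Pareto model the corresponding range is $o(k^{1/2})$.

Lower bounds for tail index estimation have mostly concerned nonparametric neighbourhoods of the Pareto law; see Hall and Welsh (1984), Drees (2001), Novak (2014) and Carpentier and Kim (2015). There the exponent of the rate tends to zero with $\rho$. For a second-order term of power form, Feuerverger and Hall (1999) studied joint estimation at fixed $\rho$. Zhou (2026) obtained honest confidence sets and lower bounds on the scale $k^{-1/2}$, with the exponent confined to a compact subset of $(-\infty,0)$. These results do not cover the degeneration studied here.

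The closest analogue is in finite mixtures. Following Chen (1995), Heinrich and Kahn (2018) determined the minimax rates for the mixing distribution, the exponent for two components being $1/6$; see also Wu and Yang (2020) and, for a general treatment of rates near nonidentification, Yang and Wu (2026). One of our two types of least favourable pairs adapts the moment matching used in that literature. The other, of which (1.2) is an instance, arises because $\gamma$ also appears as the outer exponent in (1.1). It is responsible for the constant $8$ above and for the factor $\log^4(1/p)$ in quantile estimation.

Section 2 introduces coordinates in which this second type is easily seen. The estimators and the minimax results are given in section 3, and section 4 returns to example (1.2). The theorems are proved in the Appendix.

## 2 THE MODEL AND ITS TWINS

Fix $0<\gamma_0<\gamma_1$, $M>1$ and $0\le b<1$. Let $\Theta$ be the set of parameters with
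$$\gamma_0\le\gamma\le\gamma_1,\qquad -M\le\rho<0,\qquad \delta\ge-b,\qquad 1/M\le1-\rho\delta\le M. \tag{2.1}$$
The last condition controls the density at $x=1$, which is $(1-\rho\delta)/\gamma$. A restriction such as $b<1$ is unavoidable. Indeed, for $-1<\rho<0$ and $\delta\downarrow-1$, the EGPD converges in total variation to the Pareto law with tail index $\gamma/(1+\rho)$, which rules out uniform consistency.

Put
$$r=-\rho,\qquad v=r\delta,\qquad w=\frac{v+r}{1+v},\qquad \sigma=vw,\qquad q=2v+r.$$
Then
$$r=w-v+\sigma,\qquad q=v+w+\sigma,\qquad r^2=q^2-4\sigma(1+v). \tag{2.2}$$
In the second-order expansion that motivates (1.1), $v$ is proportional to the rate function $A(u)$. All our asymptotic lower bounds use parameters with $v\to0$.

We identify a parameter with $\theta=(\gamma,v,r)$ and write $\bar\Theta$ for the closure of $\Theta$ in these coordinates. It is compact. The added points have $r=0$, $v\ge0$ and tail function $\{x(1+v\log x)\}^{-1/\gamma}$.

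Let $g(t)=\int_0^te^{-rs}ds$, $W=1+vg$ and $y=g/W$. If $E$ has distribution $G_\theta$, then $T=\log E$ has cumulative hazard $H(t)=\{t+\log W(t)\}/\gamma$, hazard rate $h=H'$ and density $f=he^{-H}$. Since $g'=1-rg$,
$$h(t)=h(0)\{1-\sigma y(t)\},\qquad h(0)=\frac{1+v}\gamma,\qquad \frac1{y(t)}=\frac q2+\varphi_t(r), \tag{2.3}$$
where $\varphi_t(r)=(r/2)\coth(rt/2)$ and $\varphi_t(0)=1/t$.

The derivative of $x\coth x$ is positive for $x>0$, is equivalent to $2x/3$ at zero, and tends to one at infinity. It is at most $2x/3$, by the expansion $x\coth x=1+\sum_{j\ge1}2x^2/(x^2+j^2\pi^2)$. Hence
$$\varphi_t'(r)\asymp\min(rt,1),\qquad 0\le\varphi_t'(r)\le rt/6. \tag{2.4}$$
Here $\asymp$ means that the ratio is bounded away from zero and infinity.

A tilde will mark quantities belonging to a second parameter $\tilde\theta$, and $\Delta=v-\tilde v$. By Fubini's theorem, the Kullback–Leibler divergence is
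$$\mathrm{KL}=\int f\log(f/\tilde f)=\int\{\tilde h/h-1-\log(\tilde h/h)\}f. \tag{2.5}$$
If $\tilde h(0)=h(0)$ and $\tilde\sigma=\sigma$, then (2.3) gives
$$\tilde h-h=h(0)\,\sigma y\tilde y\,\{(\tilde q-q)/2+\varphi_t(\tilde r)-\varphi_t(r)\}. \tag{2.6}$$

Now $\sigma$ and $q$ are symmetric in $v$ and $w$, whereas $\gamma=(1+v)/h(0)$ is not. Suppose that $0<w<v$ and $v-w<vw$. Define the *twin* of $\theta$ by
$$\tilde v=w,\qquad \tilde w=v,\qquad \tilde\gamma=\gamma\,\frac{1+w}{1+v}.$$
Both $r=\sigma-\Delta$ and $\tilde r=\sigma+\Delta$ are positive, so both distributions are EGPDs. They share $h(0)$, $\sigma$ and $q$. Since $y,\tilde y\le t$, equations (2.4) and (2.6) yield
$$0\le\tilde h(t)-h(t)\le h(0)\,\sigma^2\Delta\,t^3/3.$$
Moreover $h\ge1/\gamma$, so that $\mathrm E\,T^6\le720\gamma^6$. Using $x-1-\log x\le(x-1)^2/2$ for $x\ge1$ in (2.5), we obtain
$$\mathrm{KL}\le40\,\gamma^6(1+v)^2\sigma^4\Delta^2. \tag{2.7}$$
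For $w=a$ and $v=a+a^2$ with $a$ small, the tail indices differ by an amount of order $a^2$, while $\mathrm{KL}=O(a^{12})$.

## 3 ESTIMATION METHOD AND LOWER BOUNDS

Let $E_1,\dots,E_k$ be independent relative excesses with empirical distribution function $\hat G_k$. Let $\hat\theta$ be a measurable minimizer of $\|G_\theta-\hat G_k\|_\infty$ over $\bar\Theta$, that is, a minimum distance estimator in the sense of Wolfowitz (1957).

Write $x_p(\theta)$ for the $(1-p)$-quantile of $G_\theta$, and put $\ell=\log(1/p)$. When (1.1) is exact, $ux_p$ is the value-at-risk at tail probability $p\Pr[X>u]$. Unless stated otherwise, $C$ denotes a constant that depends only on the parameter set and may change from line to line.

The first result is non-asymptotic and allows (1.1) to be only an approximation.

**Theorem 3.1.** *Let the excesses have common distribution function $G$. For $\theta\in\bar\Theta$ and $z>0$, put $\eta=\|G-G_\theta\|_\infty+z/\sqrt k$. With probability at least $1-2e^{-2z^2}$ we have $|\hat\gamma-\gamma|\le C\eta^{1/3}$ and, for all $0<p\le1/e$,*
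$$\left|\log\frac{x_p(\hat\theta)}{x_p(\theta)}\right|\le C\min(\eta\ell^4,\ \eta^{2/3}\ell^2,\ \eta^{1/3}\ell).$$

From now on the model is exact. For a real functional $\psi$, let
$$\mathcal R_k(\psi;\Theta)=\inf_{\hat\psi}\sup_{\theta\in\Theta}\mathrm E_\theta|\hat\psi-\psi(\theta)|,$$
the infimum being over all estimators. To obtain an exact constant we use the criterion of Huber (1968), the larger of the two one-sided error probabilities. Put $K_0=4$ and, for $b>0$,
$$K_b=\min\left\{4,\ \inf_{x>1}\omega x^2\Big(1+\frac{\omega x}{x-1}\Big)\right\},\qquad\omega=\frac{1-b}b.$$
Then $K_b>0$. For $b\le1/2$ we have $K_b=4$, because $x^2/(x-1)\ge4$.

**Theorem 3.2.** *We have $\mathcal R_k(\gamma;\Theta)\asymp k^{-1/6}$. Moreover, with $\Lambda=\min(2,K_b/\gamma_1)$, for every $c>0$,*
$$\lim_{k\to\infty}\inf_{\gamma^*}\sup_{\theta\in\Theta}\max\Big\{\Pr\nolimits_\theta[\gamma^*>\gamma+ck^{-1/6}],\ \Pr\nolimits_\theta[\gamma^*<\gamma-ck^{-1/6}]\Big\}=\Phi(-4\Lambda c^3),$$
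*the infimum being over all estimators $\gamma^*$.*

The two terms in $\Lambda$ come from different parts of the model. The term $2$ comes from perturbed twins, with $v$ of order $k^{-1/12}$. The term $K_b/\gamma_1$ comes from pairs with $v$ of order $k^{-1/6}$. In both, $\rho$ is of order $k^{-1/6}$. For $b\le1/2$, the least favourable configuration thus changes at $\gamma_1=2$. The estimators that approach the bound depend on $c$. They refine $\hat\theta$ by means of a cubic or quartic polynomial in the log-excesses.

Next we consider quantiles. For fixed $\bar\delta>0$, let $\Theta(\bar\delta)$ be the part of $\Theta$ where $\delta\le\bar\delta$.

**Theorem 3.3.** *For all sufficiently large $k$, uniformly in $0<p\le1/e$,*
$$\mathcal R_k(\log x_p;\Theta)\asymp\begin{cases}\ell^4k^{-1/2},&1\le\ell\le k^{1/12},\\ \ell^2k^{-1/3},&k^{1/12}\le\ell\le k^{1/6},\\ \ell k^{-1/6},&k^{1/6}\le\ell,\end{cases}$$
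*and*
$$\mathcal R_k(\log x_p;\Theta(\bar\delta))\asymp\min(\ell^3k^{-1/2},\ \ell k^{-1/6}).$$
*On either set, and for $p=p_k$, there is an estimator whose ratio to $x_p$ tends to one in probability, uniformly in $\theta$, if and only if $\ell=o(k^{1/6})$.*

The following result describes what a perfect external estimate of $\rho$ would achieve.

**Theorem 3.4.** *If estimators may depend on the true value of $\rho$, the minimax mean absolute error for $\gamma$ over $\Theta$ is of exact order $k^{-1/4}$ when $b\le1/2$, and of exact order $k^{-1/6}$ when $b>1/2$.*

Finally, one may try to replace the EGPD by another family with the same expansion to first order in $\delta$. Consider tail functions
$$x^{-1/\gamma}\exp\{-\Psi(\gamma,\delta,1-x^\rho)/\gamma\},\qquad x\ge1, \tag{3.1}$$
where $\Psi$ is smooth on a neighbourhood of $[\gamma_0,\gamma_1]\times[-\delta_0,\delta_0]\times[0,1]$ for some $\delta_0>0$, and
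$$\Psi(\gamma,\delta,0)=0,\qquad\Psi(\gamma,\delta,z)=\delta z+O(\delta^2).$$
For small $r_0>0$, (3.1) defines a distribution whenever $-r_0\le\rho<0$. The EGPD has $\Psi=\log(1+\delta z)$. The mixture of two Pareto laws, mentioned as an alternative by Beirlant *et al.* (2005), has $\Psi=-\gamma\log(1-\delta z/\gamma)$.

**Theorem 3.5.** *In every family (3.1), the minimax mean absolute error for $\gamma$ over $\gamma\in[\gamma_0,\gamma_1]$, $\delta\in[0,\delta_0]$, $\rho\in[-r_0,0)$ is at least a positive multiple of $k^{-1/6}$ for large $k$. The same holds with $\delta\in[-\delta_0,0]$.*

Theorems 3.1–3.5 are proved in Appendices A.3–A.6.

*Remark 3.1.* These are uniform statements, and they do not conflict with asymptotic normality at a fixed distribution. Indeed, Lemma A.1, (A.3) and (A.5) show that $\hat\gamma-\gamma=O_P(k^{-1/2})$ at every fixed $\theta\in\Theta$ with $\delta\ne0$.

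*Remark 3.2.* Suppose that a full sample of size $n$ is available, with $n\Pr[X>u]=k$. Give two competing distributions the same part below $u$. The divergence between the two samples is then $k\,\mathrm{KL}$, as for $k$ excesses. All the lower bounds on rates therefore persist, even if the distribution below the threshold is known.

## 4 A NUMERICAL EXAMPLE

Take $v=5/16$, $w=1/4$ and $\gamma=0.21$. Then $\sigma=5/64$ and $\Delta=1/16$, and the resulting twins are the distributions in (1.2); see Table 1.

Table 1: *A pair of twins.*

| | $\gamma$ | $\delta$ | $\rho$ | $v$ | $w$ | $h(0)$ |
|---|---|---|---|---|---|---|
| $\theta$ | 0.21 | 20 | −1/64 | 5/16 | 1/4 | 6.25 |
| $\tilde\theta$ | 0.20 | 16/9 | −9/64 | 1/4 | 5/16 | 6.25 |

By (2.7), $\mathrm{KL}<9\cdot10^{-10}$. For $k=10^8$, Pinsker's inequality bounds the total variation distance between the two samples by $\sqrt{0.045}<0.22$. The two error probabilities of any test therefore add up to more than $0.78$.

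## A APPENDIX

The general plan, to compute a modulus of continuity and convert tests into estimators, follows Donoho and Liu (1991). We use two standard facts.

The first is the inequality $\Pr[\sqrt k\|\hat G_k-G\|_\infty>z]\le2e^{-2z^2}$ (Massart, 1990).

The second is the *two-point bound*. If $k\,\mathrm{KL}\le C$, then under one of the two distributions any estimator of $\psi$ errs by at least $|\psi(\theta)-\psi(\tilde\theta)|/2$ with probability at least $e^{-C}/4$. This follows from $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6).

### A.1 The Distance between Two EGPDs

On $\bar\Theta$ we have $W\ge1-b$ and $W-e^{-rt}=(v+r)g\ge0$. So $W'/W=ve^{-rt}/W$ lies between $0$ and $v$, and
$$1/C\le h\le C,\qquad f(t)\le Ce^{-t/C},\qquad \lim_{t\to\infty}h(t)=1/\gamma. \tag{A.1}$$
From $v\ge-br$ we get $|v|+r\le C(v+r)$. Also $g\le t$ and $1/y=v+1/g\ge v+r$. Thus $w$ is bounded and nonnegative, and
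$$|v|+r+|q|\le Cw,\qquad|\sigma|\le Cw^2,\qquad y(t)\le C\min(t,1/w). \tag{A.2}$$

The function $y$ satisfies $y(0)=0$ and $y'=1-qy+\sigma(1+v)y^2$. By (2.3),
$$(h',h'',h''')(0)=h(0)\,(-\sigma,\tau,-\kappa),\qquad\text{where }\tau=\sigma q,\quad\kappa=\sigma q^2+2\sigma^2(1+v).$$
For $\theta,\tilde\theta\in\bar\Theta$, put $D=h-\tilde h$ and
$$d=d(\theta,\tilde\theta)=|h(0)-\tilde h(0)|+|\sigma-\tilde\sigma|+|\tau-\tilde\tau|+|\kappa-\tilde\kappa|.$$
Then $d\le C$ and $d\asymp\sum_{j=0}^3|D^{(j)}(0)|$.

Direct expansion gives
$$\begin{aligned}
\Delta&=(\gamma-\tilde\gamma)h(0)+\tilde\gamma\{h(0)-\tilde h(0)\},\\
\tau-\tilde\tau&=\Delta w(v-\tilde w)+(\sigma-\tilde\sigma)(w+\tilde w+\tilde v+\sigma+\tilde\sigma),\\
\kappa-\tilde\kappa&=2\sigma^2\Delta+(q+\tilde q)(\tau-\tilde\tau)+(\sigma-\tilde\sigma)\{2(\sigma+\tilde\sigma)(1+\tilde v)-q\tilde q\}.
\end{aligned}$$
Consequently, uniformly on $\bar\Theta^2$,
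$$\Delta=(\gamma-\tilde\gamma)h(0)+O(d), \tag{A.3}$$
$$\tau-\tilde\tau=\Delta w(v-\tilde w)+O((w+\tilde w)d), \tag{A.4}$$
$$\kappa-\tilde\kappa=2\sigma^2\Delta+O((w+\tilde w)d). \tag{A.5}$$

**Lemma A.1.** *For $\theta,\tilde\theta\in\bar\Theta$,*
$$|D(t)|\le Cd(1+t)^3,\qquad\mathrm{KL}\le Cd^2,\qquad d\le C\|G_\theta-G_{\tilde\theta}\|_\infty.$$
*If $w,\tilde w\to0$, then $D(t)=\sum_{j=0}^3D^{(j)}(0)t^j/j!+o(d)$ for each fixed $t$.*

*Proof.* Put
$$N=W\tilde WD=(1/\gamma-1/\tilde\gamma)W\tilde W+W'\tilde W/\gamma-W\tilde W'/\tilde\gamma.$$
For $r,\tilde r>0$ this is a linear combination of $1$, $e^{-rt}$, $e^{-\tilde rt}$ and $e^{-(r+\tilde r)t}$, with constant term $(1/\gamma-1/\tilde\gamma)(1+\delta)(1+\tilde\delta)$. Writing $\partial$ for differentiation in $t$, we obtain
$$(\partial+r+\tilde r)(\partial+r)(\partial+\tilde r)N=(1/\gamma-1/\tilde\gamma)(r+v)(\tilde r+\tilde v)(r+\tilde r). \tag{A.6}$$
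By continuity this holds on all of $\bar\Theta^2$.

Leibniz' rule gives $\sum_{j\le3}|N^{(j)}(0)|\asymp d$. In particular, the constant in (A.6) is $O(d)$. For $\lambda\ge0$, any smooth function $F$ satisfies $|F(t)|\le|F(0)|+\int_0^t|(\partial+\lambda)F|$. Three applications give $|N(t)|\le Cd(1+t)^3$, and hence the first inequality. The second follows from it by (2.5) and (A.1).

For the third, let $N_\xi$ solve $\partial(\partial+r+\tilde r)(\partial+r)(\partial+\tilde r)N_\xi=0$ with vector of initial values $\xi\in\mathbb R^4$. The quantity
$$\sup_{t\le1}\Big|\int_0^tN_\xi/(W\tilde W)\Big|$$
is continuous and positive on the compact set $\bar\Theta^2\times\{|\xi|=1\}$, so it is bounded away from zero there. By linearity, $d\le C\sup_{t\le1}|H-\tilde H|$. This is at most $C\|G_\theta-G_{\tilde\theta}\|_\infty$, as $H$ and $\tilde H$ are bounded on $[0,1]$.

Finally, if $w,\tilde w\to0$, then $r,\tilde r,v,\tilde v\to0$. The fundamental solutions of the differential equation converge to $t^j/j!$, $0\le j\le3$, and $W\tilde W$ converges to $1$ together with its derivatives. This gives the last assertion. ∎

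### A.2 Nearly Indistinguishable Pairs

**Lemma A.2.** *Consider a sequence of pairs in $\bar\Theta$ with $\epsilon=\gamma-\tilde\gamma>0$, $\epsilon\to0$ and $d=O(\epsilon^3)$. Along a subsequence, $w,\tilde w\to0$ and one of the following holds:*

(a) $\sigma=O(\epsilon^2)$, $\ \kappa-\tilde\kappa=o(\epsilon^3)$ *and* $\liminf\gamma^3(\tilde\tau-\tau)/\epsilon^3\ge K_b$;

(b) $\sigma\asymp\epsilon$ *and* $\liminf\gamma^3(\kappa-\tilde\kappa)/\epsilon^3\ge2$.

*Proof.* By (A.3), $\Delta\sim\epsilon h(0)$, so $d=O(\Delta^3)$. Once $w\to0$ is established, we also have $\Delta\sim\epsilon/\gamma$. By (A.4) and its counterpart with the parameters interchanged,
$$w(v-\tilde w)=O(\Delta^2),\qquad\tilde w(\tilde v-w)=O(\Delta^2). \tag{A.7}$$
Along a subsequence, $\min(w,\tilde w)/\Delta$ is bounded or tends to infinity.

*Case 1: the ratio is bounded.* By (A.2), one of $v,\tilde v$ is $O(\Delta)$, and hence both are. Likewise $\sigma$ and $\tilde\sigma$ are $O(\Delta^2)$.

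Suppose that $\tilde w/\Delta\to\infty$ along a subsequence. Then $\tilde v=\tilde\sigma/\tilde w=o(\Delta)$. So $w=o(\Delta)$ by (A.7), and $v=o(\Delta)$ by (A.2). This contradicts $v-\tilde v=\Delta$. Thus $\tilde w=O(\Delta)$, and by symmetry $w=O(\Delta)$. It follows that $\kappa,\tilde\kappa=O(\Delta^4)$.

Pass to a subsequence on which $(v,w,\tilde v,\tilde w)/\Delta\to(v_*,w_*,\tilde v_*,\tilde w_*)$. Then
$$v_*-\tilde v_*=1,\qquad v_*w_*=\tilde v_*\tilde w_*=:S.$$
The constraints $r\ge0$ and $v\ge-br$ give $w_*\ge v_*$ if $v_*>0$, and $w_*\ge\omega|v_*|$ if $v_*<0$. The same holds with tildes. Hence $S=0$ would force $v_*=\tilde v_*=0$, which is impossible. By (A.4),
$$\frac{\tilde\tau-\tau}{\Delta^3}\to w_*\tilde w_*-S=\frac{S^2}{v_*\tilde v_*}-S. \tag{A.8}$$

If $S>0$, then $x=v_*>1$ and $S\ge x^2$, so the limit is at least $x^2/(x-1)\ge4$. If $S<0$, which requires $b>0$, then $x=-\tilde v_*>1$ and $|S|\ge\omega x^2$. The limit is then at least $\omega x^2\{1+\omega x/(x-1)\}$. This proves (a).

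*Case 2: the ratio tends to infinity.* By (A.7), $\tilde w=v+o(\Delta)$ and $\tilde v=w+o(\Delta)$. Hence $v-w\sim\Delta$, and (2.2) gives
$$\sigma=r+v-w\ge(1+o(1))\Delta.$$
On the other hand, (A.5) gives $\sigma^2\Delta=O(\Delta^3)$. So $\sigma\asymp\Delta$. Since $v\sim w$, we have $w^2\sim\sigma\to0$, and also $\tilde w\to0$. Now (A.5) reads $\kappa-\tilde\kappa=2\sigma^2\Delta+o(\Delta^3)$, which proves (b). ∎

As a consequence,
$$|\gamma-\tilde\gamma|\le Cd^{1/3}\qquad\text{on }\bar\Theta^2. \tag{A.9}$$
Otherwise there would be pairs with $\epsilon>0$ and $d/\epsilon^3\to0$. Lemma A.2 shows that $\epsilon$ cannot tend to zero along any subsequence. Compactness then yields a pair with $d=0$ and $\gamma\ne\tilde\gamma$. But $d=0$ implies $h=\tilde h$ by Lemma A.1, and so $\gamma=\tilde\gamma$ by (A.1).

### A.3 Proof of Theorem 3.1

We first show that
$$|D(t)|\le C\min\{d(1+t)^3,\ d^{2/3}(1+t),\ d^{1/3}\}. \tag{A.10}$$
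The first bound is in Lemma A.1, and we may assume $d>0$. Put $Y=\min(t,d^{-1/3})$. By (2.3), $|D|\le Cd+C|\sigma y-\tilde\sigma\tilde y|$, so it suffices to prove that $|\sigma y-\tilde\sigma\tilde y|\le Cd^{2/3}Y$. By (A.2), $y\le C\min(t,|\sigma|^{-1/2})$, and similarly for $\tilde y$.

If $\min(|\sigma|,|\tilde\sigma|)\le d^{2/3}$, then both are at most $Cd^{2/3}$. In that case $|\sigma|y$ and $|\tilde\sigma|\tilde y$ are each at most $Cd^{2/3}Y$.

Otherwise $y,\tilde y\le CY$ and $|\sigma|\asymp|\tilde\sigma|$, so that $|\sigma|y\tilde y\le C$. Write
$$\sigma y-\tilde\sigma\tilde y=(\sigma-\tilde\sigma)\tilde y+\tfrac12\sigma(\tilde q-q)y\tilde y+R,\qquad R=\sigma y\tilde y\{\varphi_t(\tilde r)-\varphi_t(r)\}.$$
We have $\sigma(q-\tilde q)=\tau-\tilde\tau-\tilde q(\sigma-\tilde\sigma)=O(d)$. The first two terms are therefore $O(dY+dY^2)=O(d^{2/3}Y)$.

It remains to bound $R$ by both $Cd^{1/3}$ and $Ctd^{2/3}$. By (A.3), (A.5) and (A.9),
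$$|\Delta|\le Cd^{1/3},\qquad\sigma^2|\Delta|\le Cd,\qquad\text{and hence}\qquad|\sigma\Delta|\le Cd^{2/3}.$$
From (2.4) and $r=q-2v$,
$$|R|\le C|\sigma|y\tilde y\,|r-\tilde r|\le C(dY^2+|\Delta|)\le Cd^{1/3}.$$
From (2.4), the last identity in (2.2), and (A.2),
$$|R|\le Ct|\sigma|y\tilde y\,|r^2-\tilde r^2|\le Ct\,y\tilde y\{(w+\tilde w)d+\sigma^2|\Delta|\}\le Ct(Yd+|\sigma\Delta|)\le Ctd^{2/3}.$$
This proves (A.10).

By (A.1), $t_p=\log x_p(\theta)=H^{-1}(\ell)\asymp\ell$, and
$$\left|\log\frac{x_p(\theta)}{x_p(\tilde\theta)}\right|\asymp|H(t_p)-\tilde H(t_p)|=\Big|\int_0^{t_p}D\Big|. \tag{A.11}$$
With probability at least $1-2e^{-2z^2}$,
$$\|G_{\hat\theta}-G_\theta\|_\infty\le2\|\hat G_k-G_\theta\|_\infty\le2\eta.$$
Lemma A.1 then gives $d(\theta,\hat\theta)\le C\eta$, and (A.9)–(A.11) complete the proof. ∎

### A.4 Proof of Theorem 3.2

The upper bound on $\mathcal R_k$ follows by integrating the tail bound of Theorem 3.1. The lower bound follows from the positive limit, which we now establish.

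*Local expansion.* Let $Q_j=(-1)^jL_j$, with $L_j$ the Laguerre polynomials. The $Q_j$ are orthonormal for the weight $e^{-s}$, have leading coefficient $1/j!$, and satisfy $Q_j(s)-\int_0^sQ_j=-Q_{j+1}(s)$.

Consider pairs with $w,\tilde w\to0$ and $\gamma\to\gamma_*$ for which the finite limit
$$(a_0,a_1,a_2,a_3)=\lim\sqrt k\,\big(\gamma_*\{h(0)-\tilde h(0)\},\ \gamma_*(\tilde\sigma-\sigma),\ \gamma_*^2(\tau-\tilde\tau),\ \gamma_*^3(\tilde\kappa-\kappa)\big)$$
exists. Then $\sqrt k\,\gamma_*^{j+1}D^{(j)}(0)\to a_j$. Put $P(s)=\sum_{j\le3}a_js^j/j!$. Since $\log(f/\tilde f)(t)=\log(h/\tilde h)(t)-\int_0^tD$, Lemma A.1 gives
$$\sqrt k\log\frac f{\tilde f}(\gamma_*s)\to P(s)-\int_0^sP,\qquad\sqrt k\,\Big|\log\frac f{\tilde f}(t)\Big|\le C'(1+t)^4, \tag{A.12}$$
where $C'$ does not depend on $k$ or $t$. Both densities converge to the exponential density with mean $\gamma_*$ and are dominated as in (A.1). We draw two conclusions.

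First, if $P$ has degree at most $j$ and $\gamma'\to\gamma_*$, dominated convergence gives
$$\sqrt k\int Q_{j+1}(t/\gamma')\{f(t)-\tilde f(t)\}\,dt\to-a_j. \tag{A.13}$$

Second, suppose that $P=-\mu Q_j$ with $\mu>0$, and put $\lambda_k=\log(\tilde f/f)$. By (A.12), $k\int\lambda_k^2f\to\mu^2$ and $\int|\lambda_k|^3(f+\tilde f)=O(k^{-3/2})$. Expanding $\int e^{\lambda_k}f=1$ gives $k\int\lambda_kf\to-\mu^2/2$. By Lyapunov's theorem, the log-likelihood ratio of the sample converges under $\theta$ to $N(-\mu^2/2,\mu^2)$. Hence
$$\int\min(dG_\theta^{\otimes k},dG_{\tilde\theta}^{\otimes k})\to2\Phi(-\mu/2). \tag{A.14}$$

*Lower bound.* If $\gamma-\tilde\gamma>2ck^{-1/6}$, every estimate lies below $\gamma-ck^{-1/6}$ or above $\tilde\gamma+ck^{-1/6}$. For such pairs in $\Theta$, (A.14) gives the asymptotic lower bound $\Phi(-\mu/2)$.

Fix $c'>c$ and $\zeta>1$. Put $\gamma=\gamma_1$ and $a=2c'k^{-1/6}/\gamma_1$. We specify the remaining parameters through $v$, $w$, $\tilde v$, $\tilde w$ and $\tilde h(0)$, recovering $r$ and $\tilde r$ from (2.2). In both constructions below, $\Delta\sim a$ and $d=O(a^3)$, so that $\gamma-\tilde\gamma\sim2c'k^{-1/6}$ by (A.3).

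For the first construction, let $(v_*,\tilde v_*,S)=(2,1,4\zeta)$. If $b>0$, we may instead take $(1-x,-x,-\zeta\omega x^2)$ for any $x>1$. Put
$$v=v_*a,\qquad\tilde v=\tilde v_*a,\qquad\sigma=Sa^2.$$
Let $\tilde\sigma-\sigma$ and $\tilde h(0)-h(0)$ be arbitrary fixed multiples of $k^{-1/2}$, and set $w=\sigma/v$ and $\tilde w=\tilde\sigma/\tilde v$. Because $\zeta>1$, the limiting constraints in Case 1 of Lemma A.2 hold strictly. Both parameters therefore belong to $\Theta$ for large $k$.

Let $K'$ be the limit in (A.8). Then $a_3=0$ and $a_2=-K'(2c')^3/\gamma_1$, while $a_0$ and $a_1$ are at our disposal. Choose them so that $P=a_2Q_2$. This gives $\mu=K'(2c')^3/\gamma_1$, and $K'$ can be taken arbitrarily close to $K_b$.

For the second construction, define $v>w>0$ by $v-w=a$ and $vw=\zeta a$. Then $r=(\zeta-1)a>0$. Let $\tilde h(0)-h(0)$, $\tilde\sigma-\sigma$ and $\tilde\tau-\tau$ be arbitrary fixed multiples of $k^{-1/2}$. These values are realized by taking for $\tilde v<\tilde w$ the roots of $x^2-mx+\tilde\sigma$, where $m=\tilde\tau/\tilde\sigma-\tilde\sigma$. Indeed,
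$$m=v+w+O(a^2),\qquad m^2-4\tilde\sigma=a^2+O(a^{5/2}),$$
so the roots are real, with $\tilde v=w+O(a^{3/2})$ and $\tilde w=v+O(a^{3/2})$. Again both parameters belong to $\Theta$ for large $k$.

By (A.5), $a_3=-2\zeta^2(2c')^3$. Choose $a_0,a_1,a_2$ so that $P=a_3Q_3$. This gives $\mu=2\zeta^2(2c')^3$.

Taking the better of the two constructions and letting $\zeta\downarrow1$ and $c'\downarrow c$, we obtain the lower bound $\Phi(-4\Lambda c^3)$.

*Upper bound.* Fix $L>0$ and $0<z<4\Lambda c^3$. Let
$$\mathcal S=\{\theta\in\bar\Theta:\|G_\theta-\hat G_k\|_\infty\le L/\sqrt k\}.$$
Put $J=3$ if $|\sigma(\hat\theta)|\le k^{-1/4}$, and $J=4$ otherwise. Define
$$Z(\theta)=\sqrt k\left\{\frac1k\sum_{i=1}^kQ_J\Big(\frac{\log E_i}{\hat\gamma}\Big)-\int Q_J(t/\hat\gamma)f_\theta(t)\,dt\right\}$$
and
$$\gamma^+=\sup\{\gamma(\theta):\theta\in\mathcal S,\ Z(\theta)\ge-z\},\qquad\sup\emptyset=0.$$
Let $\gamma^*$ be the point of $[\min_{\mathcal S}\gamma,\max_{\mathcal S}\gamma]$ nearest to $\gamma^+-ck^{-1/6}$. If $\mathcal S$ is empty, put $\gamma^*=\hat\gamma$.

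Take any sequence of true parameters $\theta^\circ=\theta_k^\circ$. We show that each one-sided error probability has limit superior at most $\Phi(-z)+2e^{-2L^2}$. In doing so we may pass to subsequences, and we assume $\gamma^\circ\to\gamma_*$.

The event $\mathcal E=\{\theta^\circ\in\mathcal S\}$ has probability at least $1-2e^{-2L^2}$. On $\mathcal E$, the set $\mathcal S$ contains $\hat\theta$ and is contained in the deterministic set
$$\mathcal B_k=\{\theta\in\bar\Theta:d(\theta,\theta^\circ)\le CL/\sqrt k\}.$$
If $|\gamma-\gamma^\circ|\le ck^{-1/6}$ throughout $\mathcal B_k$, neither error occurs on $\mathcal E$. We may thus assume that, for every $k$, some point of $\mathcal B_k$ violates this inequality.

By (A.9), the difference between the tail indices of this point and $\theta^\circ$ is of exact order $k^{-1/6}$, so Lemma A.2 applies. Along a subsequence, $w^\circ\to0$ and either $\sigma^\circ=O(k^{-1/3})$ or $\sigma^\circ\asymp k^{-1/6}$. Put $j=2$ in the former case and $j=3$ in the latter.

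Since $\sigma(\hat\theta)-\sigma^\circ=O_P(k^{-1/2})$, we have $J=j+1$ with probability tending to one. For large $k$ this equality holds everywhere on $\mathcal E$. The variable $Z(\theta^\circ)$ is a linear combination of the first four sample moments of the log-excesses, centred and multiplied by $\sqrt k$. Its coefficients converge in probability to those of $Q_{j+1}(\cdot/\gamma_*)$. By (A.1) and Lyapunov's theorem,
$$Z(\theta^\circ)\to_dN(0,1).$$

We claim that, for large $k$ and on $\mathcal E$,
$$Z(\tilde\theta)-Z(\theta)>2z\qquad\text{whenever }\theta,\tilde\theta\in\mathcal S\text{ and }\gamma-\tilde\gamma\ge2ck^{-1/6}. \tag{A.15}$$
If not, then along a subsequence there are $\theta,\tilde\theta,\theta'\in\mathcal B_k$ with $\gamma-\tilde\gamma\ge2ck^{-1/6}$ for which the left-hand side of (A.13) is at most $2z$. Pass to a further subsequence on which $a_0,\dots,a_3$ exist and the conclusion of Lemma A.2 holds.

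If $j=2$, the size of $\sigma$ forces case (a), so $a_3=0$ and $-a_2\ge K_b(2c)^3/\gamma_*$. If $j=3$, it forces case (b), so $-a_3\ge2(2c)^3$. In both cases the limit in (A.13) is at least $8\Lambda c^3>2z$. This contradiction proves (A.15).

Now work on $\mathcal E$. If $Z(\theta^\circ)\ge-z$, then $\gamma^+\ge\gamma^\circ$. If $Z(\theta^\circ)\le z$, then $\gamma^+\le\gamma^\circ+2ck^{-1/6}$ by (A.15). Projection onto an interval containing $\gamma^\circ$ creates neither kind of error. Each error probability is therefore at most $\Phi(-z)+2e^{-2L^2}+o(1)$. Let $L\to\infty$ and $z\uparrow4\Lambda c^3$. ∎

### A.5 Proof of Theorem 3.3

*Upper bounds.* For $\Theta$, integrate the bound in Theorem 3.1.

For $\Theta(\bar\delta)$, minimize the distance over the compact set $\bar\Theta\cap\{v\le\bar\delta r\}$. In view of (A.10) and (A.11), it suffices to show that $|D(t)|\le Cd(1+t)^2$ on this set. We first prove
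$$|\Delta|\,w\tilde w\le Cd. \tag{A.16}$$
If $v>1/(2\bar\delta)$, then $\sigma\ge v^2/M$ is bounded away from zero, and (A.5) gives $\Delta=O(d)$. The same holds if $\tilde v>1/(2\bar\delta)$.

Otherwise, the inequality $(1+\bar\delta)v\le\bar\delta(1+v)w$ gives $v\le\lambda w$, where $\lambda=(\bar\delta+1/2)/(\bar\delta+1)<1$. Similarly $\tilde v\le\lambda\tilde w$. Hence $\min(\sigma,\tilde\sigma)\le\lambda w\tilde w$. By (A.4) and its counterpart, $\Delta(w\tilde w-\sigma)$ and $\Delta(w\tilde w-\tilde\sigma)$ are both $O(d)$. This proves (A.16).

By (A.3) and (A.16), the right-hand side of (A.6) is $O((r+\tilde r)d)$. Solving the outer first-order equation in (A.6) shows that $(\partial+r)(\partial+\tilde r)N=O(d)$ uniformly in $t$. Two further integrations give $|D(t)|\le C|N(t)|\le Cd(1+t)^2$.

*Lower bounds.* In both pairs below, $\gamma=\gamma_1$, $\tilde h(0)=h(0)$ and $\tilde\sigma=\sigma\asymp a^2$, and $v,\tilde v,r,\tilde r$ are positive and $O(a)$. Since $1/y\le v+r+1/t$, we have $y,\tilde y\ge\min(t,1/a)/C$.

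For $\Theta$, take $a=k^{-1/12}$ and the twins with $w=a$ and $v=a+a^2$. By (2.7), $k\,\mathrm{KL}\le C$. Here $r=a^3$ and $\tilde r=2a^2+a^3$, so (2.4) and (2.6) give
$$\tilde h(t)-h(t)\ge C^{-1}a^2\min(t^2,a^{-2})\min(a^4t,a^2)=C^{-1}\min(a^6t^3,\ a^4t,\ a^2).$$

For $\Theta(\bar\delta)$, take $a=k^{-1/6}$, $m=2+2/\bar\delta$, $(v,w)=(2a,ma)$ and $(\tilde v,\tilde w)=(a,2ma)$. Then $\tilde r>r\ge(m-2)a$, so $0<\tilde\delta<\delta\le\bar\delta$. Also $d=O(a^3)$, so $k\,\mathrm{KL}\le C$. As $\tilde q-q=(m-1)a$, equation (2.6) gives
$$\tilde h(t)-h(t)\ge C^{-1}\min(a^3t^2,\ a).$$

Insert these inequalities in (A.11) and apply the two-point bound. This gives the stated lower bounds. Errors of that size occur with probability bounded away from zero, so the assertion on uniform consistency follows as well. ∎

### A.6 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* If $r=\tilde r$, then
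$$\sigma-\tilde\sigma=\Delta\,\frac{(1+v)(1+\tilde v)-(1-r)}{(1+v)(1+\tilde v)}. \tag{A.17}$$

Let $b\le1/2$, and label the parameters so that $\Delta\ge0$. Since $(1+\tilde v)^2\ge1+2\tilde v\ge1-r$, we get $\sigma-\tilde\sigma\ge\Delta^2/(1+v)$. By (A.3), $|\gamma-\tilde\gamma|\le Cd^{1/2}$. The minimum distance estimator with $r$ fixed at its true value therefore attains the rate $k^{-1/4}$.

For the lower bound take $\gamma=\gamma_1$, $r=\tilde r=v=k^{-1/4}$, $\tilde v=0$ and $\tilde h(0)=h(0)$. Then $d=O(k^{-1/2})$ and $\gamma-\tilde\gamma\asymp k^{-1/4}$. Apply Lemma A.1 and the two-point bound.

Now let $b>1/2$. The upper bound follows from Theorem 3.1. For the lower bound take $\gamma=\gamma_1$, $\tilde h(0)=h(0)$, $r=\tilde r=k^{-1/6}$ and
$$\tilde v=-br,\qquad v=-\frac{(1-b)r}{1-br}.$$
Both parameters belong to $\Theta$ for large $k$. By (A.17), $\sigma=\tilde\sigma$, so $d=O(r^3)=O(k^{-1/2})$. Since $\Delta\sim(2b-1)r$, the tail indices differ by an amount of order $k^{-1/6}$, and the two-point bound applies again. ∎

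*Proof of Theorem 3.5.* Put $\chi(s)=\Psi(\gamma,\delta,1-e^{-s})$. The log-excess has hazard rate $h(t)=\{1+r\chi'(rt)\}/\gamma$. For small $r$ this is bounded away from zero and infinity, and
$$h(0)=\frac{1+rA_1(\gamma,\delta)}\gamma,\qquad h'(0)=-\frac{r^2A_2(\gamma,\delta)}\gamma,\qquad\sup_t|h''(t)|=O(r^3).$$
Here $A_1=\chi'(0)$ and $A_2=-\chi''(0)$ are smooth, and both equal $\delta+O(\delta^2)$.

Fix $\gamma\in(\gamma_0,\gamma_1)$ and a small $\delta\ne0$ of the required sign. We look for a second parameter of the form
$$\tilde\delta=\delta/4,\qquad\tilde r=xr,\qquad\tilde\gamma=\gamma(1+\xi r).$$
For $r>0$, the equations $\tilde h(0)=h(0)$ and $\tilde h'(0)=h'(0)$ are equivalent to
$$x\tilde A_1=\xi+(1+\xi r)A_1,\qquad x^2\tilde A_2=(1+\xi r)A_2.$$
At $r=0$ this system has the solution
$$x=(A_2/\tilde A_2)^{1/2}=2+O(\delta),\qquad\xi=x\tilde A_1-A_1=-\delta/2+O(\delta^2)\ne0.$$
Its Jacobian determinant in $(x,\xi)$ at this point is $2x\tilde A_2\ne0$. By the implicit function theorem, there is a nearby solution for all small $r$.

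For that solution $|\gamma-\tilde\gamma|\asymp r$, and $|h(t)-\tilde h(t)|=O(r^3t^2)$ uniformly in $t$. By (2.5), $\mathrm{KL}=O(r^6)$. Take $r=k^{-1/6}$ and apply the two-point bound. ∎
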